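# List decoding in pairs of bases up to the uncertainty principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal is the sum of an $s$-sparse vector in one orthonormal basis and a $k$-sparse vector in another, and the two bases have mutual coherence $\mu$. The decomposition is unique if $sk\mu^2<1/4$. Beyond uniqueness, worst-case polynomial-time algorithms were known for structured pairs, notably for spikes and sinusoids when $sk\mu^2<1/2$. We show that for every pair of bases, all decompositions with $sk\mu^2\le 1-\gamma$ can be listed deterministically in time $n^{O(\log(2/\gamma))}$, and that the list is stable under arbitrary noise. Polynomial-time decoding therefore reaches every fixed fraction of the limit set by the uncertainty principle. The exponent is optimal up to a constant factor: there can be $n^{\Omega(\log(1/\gamma))}$ decompositions, and under the Exponential Time Hypothesis that much time is needed to decide whether there is one. This answers questions of Dragotti and Lu, and of Abo Khamis, Gilbert, Ngo and Rudra, for arbitrary pairs of bases.

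## 1 Introduction and problem statement

Let $\Phi,\Psi\in\mathbb C^{n\times n}$ be orthonormal bases whose mutual coherence $\max_{i,j}|\phi_i^*\psi_j|$ is at most $\mu$. We observe

$$y=\Phi a+\Psi b+e,\qquad \|a\|_0\le s,\quad \|b\|_0\le k, \tag{1}$$

where $e$ is arbitrary noise. When $\Phi=I$, this is sparse regression on the design $\Psi$ against an adversary who sees $b$ and then overwrites $s$ responses. We call such a pair $(a,b)$ *$(s,k)$-sparse*, and a *decomposition* of $y$ if $e=0$.

Decompositions are unique when $sk\mu^2<1/4$. A learner who is told both supports can recover the coefficients in the larger range $sk\mu^2<1$. Can a learner who is told neither support efficiently find all decompositions in that range? We determine the complexity of this task, using an algorithm that we call PICS.

**Key idea:** Greedy pursuit is misled only when the estimation error is spread evenly over many atoms. Such an error can be confined to a small set of candidate atoms, a *container*, where a few sampled atoms suffice to estimate it. Each estimate reveals a constant share of the missing support, so few estimates are needed.

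**Algorithm 1** PICS (Appendix A gives the parameters)

```
Explore(T):                                    // start with T empty
  fit y by least squares on the atoms in T, and output the fit
  z <- weighted correlations of the residual with all atoms
  greedy move:   Explore(T + an atom maximizing |z_j|)
  if the guess budget of this branch allows it:
    for each listed scale tau and error estimate h':
      w <- interference that h' would cause
      guessing move:   Explore(T + {j : |z_j - w_j| > 2*delta*tau})
```

**What PICS is given:** It receives $y$, the two bases, and $s,k$. It needs no bound on the noise or on the sizes of the coefficients.

### 1.1 A guide to the paper

1. *Why is the output a list?* Uniqueness can fail at $sk\mu^2=1/4$, and the number of decompositions can grow with $n$ (Sect. 2).
2. *Is anything random or structured?* No. The bases, supports, coefficients and noise are all worst case (Theorem 1).
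3. *Could a single decomposition be found faster?* Under the Exponential Time Hypothesis (ETH), the exponent can be improved by at most a constant factor (Theorem 3).
4. *Must there be exactly two bases?* Polynomial time extends to well-conditioned supports in any dictionary of bounded operator norm (Theorem 2).
5. *Is PICS practical?* No. The constants in its exponent are large, and our aim is to locate the boundary of polynomial time.

## 2 An informal look at the intuition behind PICS

Take $\Phi=I$, and let $\Psi=H$ be the normalized Walsh–Hadamard matrix, with $n$ a power of 4. Then $\mu=n^{-1/2}$. A binary subspace $\Gamma$ with $\sqrt n$ elements satisfies $1_\Gamma=H1_{\Gamma^\perp}$.

**Why lists are unavoidable:** Moving half of each side of this identity to the other side gives two decompositions with $sk\mu^2=1/4$. Next, fix a subspace $W$ with $\gamma\sqrt n$ elements. Every $\Gamma\supset W$ gives a decomposition

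$$1_W=-1_{\Gamma\setminus W}+H1_{\Gamma^\perp}$$

with $sk\mu^2=1-\gamma$. Specifying $\Gamma$ takes $\log_2(1/\gamma)$ further generators, which explains the exponent in our results.

**Why containers help:** The correlations of the residual equal the estimation error plus the interference that this error causes on other atoms. Interference is an average over the support, so it can be estimated by sampling. Accuracy on all atoms takes about $\log n$ samples, too many to enumerate in polynomial time. Accuracy on most of a set $V$ times larger than the support takes only about $\log V$ samples. By Bessel's inequality, the atoms with large correlations form such a set.

**Why the container can be hard to see:** In the example, the spikes in $\Gamma\setminus W$ have zero correlation with $y$. Such cancellation forces the cross-Gram matrix of the support to be nearly of rank one. We use this structure to pass from a small visible piece of the support to a container for almost all of it.

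## 3 Related works and where our contributions stand

### 3.1 Summary of contributions

| Result | Bases | Condition | Output | Time |
|---|---|---|---|---|
| Elad and Bruckstein (2002) | any | $(s+k)\mu<0.914$ | unique solution | polynomial |
| Studer et al. (2012) | any | $sk\mu^2<1/4$ | unique solution | exhaustive search |
| Dragotti and Lu (2014) | spikes, sinusoids | $sk\mu^2<1/2$ | all solutions | $O(n^3)$ |
| Theorems 1 and 3 | any | $sk\mu^2\le1-\gamma$ | all solutions | $n^{\Theta(\log(2/\gamma))}$ |

### 3.2 Unique recovery

Following Donoho and Stark (1989) and Donoho and Huo (2001), Elad and Bruckstein (2002) proved the uncertainty principle for general pairs: a nonzero solution of $\Phi a+\Psi b=0$ has $\|a\|_0\|b\|_0\mu^2\ge1$. Feuer and Nemirovski (2003) showed that their guarantee for basis pursuit is tight. Studer et al. (2012) obtained the threshold $sk\mu^2<1$ when both supports are known. Random supports allow much larger sparsities (Candès and Romberg 2006).

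**Comparison:** PICS approaches the known-support threshold on all inputs, without knowing either support.

### 3.3 Recovery beyond uniqueness

Dragotti and Lu (2014) asked whether reconstruction remains possible beyond uniqueness. They answered this for spikes and sinusoids by applying Prony's method to an uncorrupted interval. Their extensions require one basis to be local and the other to allow reconstruction from consecutive entries.

Abo Khamis et al. (2014) introduced list sparse approximation. They bounded the sizes of lists whose members have limited overlap, and asked for polynomial-time listing algorithms for nontrivial dictionaries.

**Comparison:** We assume no structure in the bases and no limit on overlap. Even for spikes and sinusoids, the admissible product $sk$ nearly doubles. With noise, there can be $n^{\Omega(k)}$ supports of approximate solutions even in a single basis (Abo Khamis et al. 2014, Proposition 3.1). Our noisy guarantee therefore covers the approximate solutions by small balls and does not enumerate their supports.

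### 3.4 Hardness

Sparse approximation is NP-hard in general (Natarajan 1995). Çivril (2017) proved Unique Games hardness at coherence $k^{-1+\epsilon}$.

**Comparison:** Our hard instances are exact pairs of orthonormal bases, and they lie strictly inside the uncertainty limit.

### 3.5 Use of sampling and containers in the literature

The greedy move is orthogonal matching pursuit, analyzed through coherence as in Tropp (2004). Our sampling is Maurey's empirical method (Pisier 1981), and enumerating all samples follows Arora et al. (1999). The use of containers goes back to Kleitman and Winston (1982). The averaging step in Appendix C is a form of dependent random choice (Fox and Sudakov 2011).

## 4 PICS: pursuit with interference cancellation by sampling

**Weights:** Let $D$ have unit columns $d_1,\dots,d_N$. Choose weights $\omega_i>0$ such that $|d_i^*d_j|\le\sqrt{\omega_i\omega_j}$ for $i\ne j$. The *volume* of $J\subseteq[N]$ is $\nu(J)=\sum_{i\in J}\omega_i$.

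We represent $x\in\mathbb C^N$ by the function $f(i)=x_i/\sqrt{\omega_i}$. In this section and in Appendices A–C, norms of functions on $[N]$ are those of $L^p(\nu)$. Thus $\|f\|_2$ is the Euclidean norm of $x$. Inner products are taken in $L^2(\nu)$ and are linear in the first argument. We write $f_J$ for $f1_J$.

**Operators:** Put $Af=Dx$ and $G=A^*A=I+K$. The *interference* $K$ is self-adjoint, and

$$(Kf)(i)=\int\kappa(i,j)f(j)\,d\nu(j),$$

where $\kappa(i,i)=0$ and $\kappa(i,j)=d_i^*d_j/\sqrt{\omega_i\omega_j}$ otherwise. Hence $|\kappa|\le1$. We repeatedly use

$$\|Kf\|_\infty\le\|f\|_1\le\sqrt{\nu(\operatorname{supp}f)}\,\|f\|_2,\qquad \nu\{|f|\ge t\}\le\|f\|_2^2/t^2. \tag{2}$$

We write $G_T$ for the compression of $G$ to functions supported on $T$.

**Pairs of bases:** For $D=[\Phi\ \Psi]$, let $I_1,I_2$ index the two bases, and write $T_l=T\cap I_l$. Use weight $\mu\sqrt{k/s}$ on $I_1$ and $\mu\sqrt{s/k}$ on $I_2$. Then $\kappa$ vanishes within each side, and $\|K\|\le1$. An $(s,k)$-sparse support has volume at most $\mu\sqrt{sk}$ on each side.

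The block of $K$ between $T_1$ and $T_2$ has Hilbert–Schmidt norm at most $\sqrt{\nu(T_1)\nu(T_2)}$. This is the usual incoherence bound for two sparse subspaces (Donoho and Stark 1989; Mukhoty et al. 2021, Lemma 7). It gives

$$\lambda_{\min}(G_T)\ge1-\sqrt{\nu(T_1)\nu(T_2)}\ge1-\nu(T)/2. \tag{3}$$

**Running time:** We count arithmetic operations, square roots and comparisons. For real rational inputs, the algorithm can use real signs throughout, and its numbers then lie in a field of degree at most 4 over $\mathbb Q$. No numerical values pass from one call to the next. The bounds therefore hold in the Turing model too, up to a polynomial in the input length.

## 5 Recovery guarantees and lower bounds

Complete proofs are in the appendices. Norms in this section are Euclidean.

**Theorem 1** *Let $s,k\ge1$ and $sk\mu^2\le1-\gamma$, where $0<\gamma<1$. On every input $y$, PICS runs in time $n^{O(\log(2/\gamma))}$. It outputs a list $\mathcal L$ such that every $(s,k)$-sparse $x=(a,b)$ satisfies*

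$$\min_{\hat x\in\mathcal L}\|\hat x-x\|_2\le O(\gamma^{-5/2})\,\|y-\Phi a-\Psi b\|_2 .$$

*The implied constants are absolute. In particular, $\mathcal L$ contains every decomposition of $y$.*

**Theorem 2** *Fix $B_0\ge1$. Let $D$ have $N$ unit columns, coherence at most $\mu>0$, and $\|D\|^2\le B_0$. In polynomial time, PICS outputs a list that contains a point within $O(\|y-Dx\|_2)$ of every $x$ whose support $S$ satisfies*

$$|S|\mu\le B_0,\qquad \lambda_{\min}(D_S^*D_S)\ge1/B_0 .$$

*The exponent and the implied constant depend only on $B_0$.*

**Theorem 3**

*(i) Let $n=4^d$ and $\gamma=2^{-t}$, where $1\le t\le d$. For the pair $(I,H)$, there are $y,s,k$ with $sk\mu^2=1-\gamma$ such that $y$ has at least $n^{t/2}$ decompositions.*

*(ii) Assume ETH. Consider the task of distinguishing inputs that have an $(s,k)$-sparse decomposition from inputs that have no representation with at most $s+k$ atoms. The bases and $y$ are real and rational, with $n^{O(1)}$ bits. There are $c_0,\gamma_0>0$ such that for every fixed $\gamma<\gamma_0$, this task has no $O(n^{c_0\log(1/\gamma)})$-time algorithm, even when $(s+k)\mu\le2(1-\gamma)$. Under the condition $(s+k)\mu<2$, it has no $n^{o(\log n)}$-time algorithm.*

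Since $(s+k)\mu\le2(1-\gamma)$ implies $sk\mu^2\le1-\gamma$, part (ii) matches Theorem 1.

## 6 Applications

**Regression with corrupted responses:** Suppose that a function on a finite abelian group of order $n$ has $k$ nonzero Fourier coefficients, and that an adversary overwrites $s$ of its values. For fixed $\gamma$, Theorem 1 lists all possible original functions in polynomial time when $sk\le(1-\gamma)n$.

**Sparsest representations:** Run PICS over all admissible $(s,k)$, and add the two single-basis representations. For fixed $\gamma$, this finds a sparsest representation in polynomial time whenever it has at most $2(1-\gamma)/\mu$ atoms. Under ETH the constant 2 is sharp. It is twice the constant in the uniqueness bound $1/\mu$.

**Best sparse approximation:** Keep the largest $s$ and $k$ coefficients of each listed point in the respective bases. This at most doubles its distance to any $(s,k)$-sparse vector. The best resulting point thus has residual within a factor $O(\gamma^{-5/2})$ of the optimum.

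**Several bases:** A union of $p\ge2$ orthonormal bases has $\|D\|^2=p$ and

$$\big|\|Dx\|_2^2-\|x\|_2^2\big|\le(1-1/p)\,\mu\,\|x\|_0\|x\|_2^2 .$$

For fixed $p$ and $\gamma$, Theorem 2 therefore lists all representations with at most $(1-\gamma)\frac{p}{(p-1)\mu}$ atoms. As $\gamma\to0$, this is twice the uniqueness bound of Gribonval and Nielsen (2003).

# Appendix

## A A generic guarantee for PICS: proofs of Theorems 1 and 2

### A.1 A common setting

Suppose that

$$y=Af+e,\qquad \operatorname{supp}f\subseteq S,\qquad \|e\|_2\le\rho,\qquad\|A^*e\|_\infty\le\rho, \tag{4}$$

and that one of the following holds.

- **(F), frames.** For some $B\ge2$ and $\lambda\in[1/B,1]$, we have $\|G\|\le B$, $\nu(S)\le B\lambda$ and $\lambda_{\min}(G_S)\ge\lambda$. Put $\sigma(T)=\lambda$.
- **(P), pairs.** We have $D=[\Phi\ \Psi]$ and $\nu(S_1),\nu(S_2)\le1-\lambda$ for some $\lambda>0$. Put $B=2$ and $\sigma(T)=1-\nu(T)/2$.

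In both cases $\|G\|\le B$ and $\nu(S)\le B$. Using (3) in case (P), every $T\subseteq S$ satisfies

$$\lambda\le\sigma(T)\le1,\qquad G_T\succeq\sigma(T)I,\qquad \nu(S\setminus T)\le B\sigma(T). \tag{5}$$

Fix $\delta=1/(128B^2)$. From now on constants depend only on $B$, so they are absolute in case (P). The algorithm knows $B$ and $\lambda$, but not $S$ or $\rho$. Every list below is computed with polynomial work per entry.

**Lemma 1** (Sampling) *If $\|u\|_1\le L/2$, there is a random pair $(j,\xi)\in[N]\times\{0,\pm1,\pm\mathrm i\}$ such that $Ku=\mathbb E[L\xi\,\kappa(\cdot,j)]$.*

*Moreover, let $\nu(J)\le V$, $0<\beta\le V$, $\eta>0$ and $m=\lceil4L^2\eta^{-2}\ln(4V/\beta)\rceil$. Then one of the at most $(5N)^m$ functions $w=\frac Lm\sum_{t\le m}\xi_t\kappa(\cdot,j_t)$ satisfies*

$$\nu\{i\in J:|w(i)-Ku(i)|>\eta\}\le\beta .$$

*Proof* Split $u$ into the positive and negative parts of its real and imaginary parts. Their total mass is at most $L$. Choose $(j,\xi)$ with probability equal to the corresponding mass divided by $L$, and take $\xi=0$ with the remaining probability.

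For $m$ independent copies, Hoeffding's inequality bounds the failure probability at each $i$ by $4e^{-m\eta^2/(4L^2)}\le\beta/V$. The expected volume of the failures in $J$ is therefore at most $\beta$. ∎

The following statement is proved in Appendices B and C.

**Proposition 1** (Flat errors) *There is a constant $c\in(0,\delta]$ with the following property. Given $z$, one can list $N^{O(1)}$ functions in case (F), or $N^{O(\log(2/\lambda))}$ in case (P), such that whenever*

$$z=Gh+\vartheta,\qquad\operatorname{supp}h\subseteq S,\qquad\|h\|_\infty\le1,\qquad\|\vartheta\|_2,\|\vartheta\|_\infty\le c\lambda, \tag{6}$$

*some listed $\hat h$ satisfies $\|\hat h-h\|_1\le\delta$.*

### A.2 Analysis of one move

For $T\subseteq S$, let $f^T$ be the least-squares fit on $T$. Put $z=A^*(y-Af^T)$ and $\sigma=\sigma(T)$. The greedy move adds a maximizer of $|z|$ to $T$. The guessing move for a pair $(\tau,\hat h)$ adds the set $\{|z-K\hat h|>2\delta\tau\}$.

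**Lemma 2** *From $y$ and $T$, one can compute a list of pairs $(\tau,\hat h)$ such that at least one of the following holds.*

1. *The greedy move adds an element of $S\setminus T$.*
2. *$\|f-f^T\|_2=O(\rho/\lambda^2)$.*
3. *Some guessing move adds only elements of $S$, and increases $\nu(T)$ by at least $\sigma/(32B)$.*

*The list uses $O(\log(2/\lambda))$ values of $\tau$. For each value it has $N^{O(1)}$ entries, except in case (P) with $\sigma>\delta$, where it has $N^{O(\log(2/\lambda))}$.*

*Proof* Put $U=S\setminus T$, $\alpha=\|f_U\|_1$ and $h=f-f^T$. The normal equations give

$$h_U=f_U,\qquad h_T=-G_T^{-1}(Kf_U+A^*e)_T,\qquad z=h+Kh+A^*e,\qquad z_T=0 .$$

By (2) and (5), $\|h_T\|_1\le B(\alpha+\rho)/\sigma$. Consequently

$$\|z-h\|_\infty\le\Delta:=2B(\alpha+\rho)/\sigma .$$

In particular, $\|h_T\|_\infty\le\Delta$, and $|z|\le\Delta$ outside $S$.

If $\|f_U\|_\infty>2\Delta$, then $|z|>\Delta$ somewhere on $U$, and the first alternative holds. Otherwise $\|h\|_\infty\le2\Delta$. If also $\alpha\le\rho/(c\lambda)$, then $\|h\|_2\le2\sqrt B\Delta=O(\rho/\lambda^2)$, which is the second alternative.

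It remains to treat the case $\|h\|_\infty\le2\Delta$ and $\rho<c\lambda\alpha$. Let $\tau$ be the power of two with

$$8B\alpha/\sigma\le\tau<16B\alpha/\sigma .$$

Then $\|h\|_\infty\le\tau$ and $\rho\le\delta\tau$.

*Finding $\tau$.* We have $\|z\|_2\le B\|h\|_2+\sqrt B\rho=O(\tau)$. Since $\|h\|_2\ge\alpha/\sqrt B$, we also have

$$\|z\|_2\ge\lambda\|h\|_2-\sqrt B\rho\ge\lambda\alpha/(2\sqrt B)=\Omega(\lambda^2\tau).$$

Thus $\|z\|_2$ leaves only $O(\log(2/\lambda))$ possibilities for $\tau$.

*Finding $\hat h$ with $\|\hat h-h\|_1\le\delta\tau$.* If $\sigma>\delta$, apply Proposition 1 to $z/\tau$ and multiply its output by $\tau$. Condition (6) holds because $\sqrt B\rho/\tau\le c\lambda$.

If $\sigma\le\delta$, apply the first part of Lemma 1 to $f_U$ with $L=\sigma\tau/(4B)$. It expresses $-G_T^{-1}(Kf_U)_T$ as the expectation of $-L\xi\,G_T^{-1}\kappa(\cdot,j)_T$. This random function is supported on $T$ and has $L^2$ norm at most $\tau/(4\sqrt B)$. By a variance computation, some average $\hat h$ of $\lceil\delta^{-2}\rceil$ copies is within $\delta\tau/(4\sqrt B)$ of the expectation in $L^2$, and hence within $\delta\tau/4$ in $L^1$. We list all such averages. Adding the contributions of $f_U$ and of the noise gives

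$$\|\hat h-h\|_1\le\delta\tau/4+\alpha+B\rho/\sigma\le\delta\tau\left(\tfrac14+\tfrac1{16}+\tfrac18\right).$$

*Progress.* Now $\|K\hat h-Kh\|_\infty\le\delta\tau$, so $\|z-K\hat h-h\|_\infty\le2\delta\tau$. The move therefore adds nothing outside $S$, and it adds every $j\in U$ with $|f(j)|>4\delta\tau$. The other elements of $U$ carry $L^1$ mass at most $4\delta\tau\cdot B\sigma\le\alpha/2$. Hence the added volume is at least $\alpha/(2\tau)\ge\sigma/(32B)$. ∎

### A.3 The search tree

PICS follows a move only if it strictly enlarges $T$, keeps $G_T$ invertible, and keeps $\sigma(T)\ge\lambda$. By Lemma 2, some branch stays inside $S$ and reaches the second alternative. We count its guessing moves and use these counts as the budget for every branch.

In case (F), there are at most $32B^2$ guessing moves.

In case (P), each guessing move multiplies $\sigma$ by at most $1-1/128$. There are therefore at most $128\ln(1/\lambda)$ of them. At most $\lceil128\ln(1/\delta)\rceil=O(1)$ are made while $\sigma>\delta$.

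A node of the tree is determined by its depth, which is at most $N$, and by the positions and choices of its guessing moves. We may assume that $\log(2/\lambda)\le N$, since otherwise we can afford to try all sets $T$. The tree thus has $N^{O(1)}$ nodes in case (F), and $N^{O(\log(2/\lambda))}$ in case (P). One of its outputs is within $O(\rho/\lambda^2)$ of $f$.

### A.4 Handling arbitrary noise

Let $x$ be as in Theorem 1 or 2. Let $f_0$ be the corresponding function, $S_0$ its support, and $e_0=y-Dx$. Put $\zeta=A^*e_0$. For $\beta\in(0,1]$, set

$$Q=\{|\zeta|>\|\zeta\|_2/\sqrt\beta\},\qquad S=S_0\cup Q,\qquad f=f_0+\zeta_Q,\qquad e=e_0-A\zeta_Q .$$

Then $\nu(Q)\le\beta$ and $A^*e=\zeta_{Q^c}-K\zeta_Q$. By (2), $\|A^*e\|_\infty\le2\|\zeta\|_2/\sqrt\beta$. Hence (4) holds with $\rho=O(\|e_0\|_2/\sqrt\beta)$, and $\|f-f_0\|_2=O(\|e_0\|_2)$.

For Theorem 1, each side of $S_0$ has volume at most $\sqrt{1-\gamma}\le1-\gamma/2$. Taking $\beta=\lambda=\gamma/4$ gives case (P). The final error is $O(\gamma^{-5/2}\|e_0\|_2)$.

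For Theorem 2, take $\omega_i=\mu$ and $\beta=1/(16B_0^3)$. The operator $G_S$ differs from $G_{S_0}\oplus I$ by at most $\sqrt{B_0\beta}+\beta\le1/(2B_0)$ in norm. This gives case (F) with $\lambda=1/(2B_0)$ and $B=4B_0^2$.

The parameters do not depend on $x$, so one list works for every $x$. ∎

## B Estimating flat errors: a proof of Proposition 1

Assume (6). We take $c$ small enough for the finitely many requirements below.

**Lemma 3** (Reading a container) *Fix a constant $\eta\in(0,1)$. Given $z$, $V\ge1$ and a set $J$ with $\nu(J)\le V$, one can list $N^{O(\log 2V)}$ functions, one of which satisfies $\|\hat h-h_J\|_p\le\eta$ for both $p=1$ and $p=2$.*

*Proof* Put $\eta'=\eta/(8B)$, and assume $c\le\eta'$. Apply Lemma 1 to $h$, with $L=2B$, accuracy $\eta'$ and $\beta=\eta'^2$. Let $\hat h$ equal $z-w$ on $\{i\in J:|z(i)-w(i)|>2\eta'\}$, and zero elsewhere.

We have $z-w=h+(Kh-w)+\vartheta$. At a non-exceptional point of $J$, the error $|\hat h-h|$ is at most $4\eta'$, and it vanishes outside $S$. At an exceptional point it is at most $3B+1\le4B$. Both norms of $\hat h-h_J$ are therefore at most $8B\eta'=\eta$. ∎

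**Lemma 4** (Growing a container) *Fix a constant $\epsilon\in(0,1)$. Given $z$, one can list $N^{O(1)}$ sets, one of which satisfies $\nu(J)=O(1)$ and $\|Ah_{J^c}\|_2^2\le\epsilon$.*

*Proof* Start with $J=\emptyset$. In each round, write $u=h_{J^c}$, so that $\|u\|_1\le B$ and $\|u\|_2\le\sqrt B$. Use Lemma 3 with $\eta=\epsilon/(8B^{3/2})$, and put $z'=z-G\hat h$. For the correct $\hat h$ and small $c$,

$$\|z'-Gu\|_2\le\epsilon/(4\sqrt B),\qquad\|z'\|_2\le2B^{3/2}.$$

Set $J'=J\cup\{|z'|>\epsilon/(4B)\}$. By (2), this adds volume at most $64B^5/\epsilon^2$.

Suppose that $\|Au\|_2^2=\langle Gu,u\rangle>\epsilon$. Then $|\langle z',u\rangle|\ge3\epsilon/4$, and points outside $J'$ contribute at most $\epsilon/4$. It follows that $\|u_{J'}\|_2\ge\epsilon/(4B^{3/2})$. Replacing $J$ by $J'$ thus reduces $\|u\|_2^2$ by at least $\epsilon^2/(16B^3)$.

This can happen at most $16B^4/\epsilon^2$ times. We enumerate all choices for that many rounds and list every set encountered. ∎

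**Lemma 5** (Almost null errors) *In case (P), there is an absolute constant $\epsilon_1>0$ with the following property. Suppose that $\|h\|_2\ge\delta/4$ and $\|Ah\|_2\le\epsilon_1$. Given $z$, one can list $N^{O(\log(2/\lambda))}$ sets, one of which satisfies $\nu(J)\le(2/\lambda)^{O(1)}$ and $\nu(S\setminus J)\le\delta/2$.*

Appendix C proves this lemma.

*Proof of Proposition 1* It suffices to list sets such that one of them has $\|h_{J^c}\|_1\le\delta/2$, with volume $O(1)$ in case (F) or $(2/\lambda)^{O(1)}$ in case (P). Lemma 3 with $\eta=\delta/2$ then finishes the proof.

Let $J$ be the set from Lemma 4, and put $u=h_{J^c}$. In case (F), $\|u\|_1^2\le B\|u\|_2^2\le B^2\epsilon$, so we take $\epsilon=\delta^2/(4B^2)$.

In case (P), take $\epsilon=(\delta\epsilon_1/9)^2$. If $\|u\|_2\le\delta/4$, then $J$ suffices. Otherwise, (3) and $\nu(S)\le2$ give

$$\epsilon\ge\Big(1-\frac{\nu(S\setminus J)}2\Big)\|u\|_2^2\ge\frac{\nu(S\cap J)}2\cdot\frac{\delta^2}{16}.$$

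Since $\|h\|_\infty\le1$, we get $\|h_J\|_2^2\le32\epsilon/\delta^2$. Therefore $\|Ah\|_2\le\sqrt\epsilon+8\sqrt\epsilon/\delta\le\epsilon_1$. Also $\|h\|_2\ge\delta/4$, so Lemma 5 supplies the required set. The algorithm uses the union of the two lists. ∎

## C Handling almost null errors: a proof of Lemma 5

Put $\eta=\delta/100$ and $\ell=\lambda_{\min}(G_S)$. The hypotheses give

$$\lambda\le\ell\le16\epsilon_1^2/\delta^2 .$$

We choose $\epsilon_1$, and then $c$, small enough in terms of $\delta$. This makes $\ell$ as small a constant as we need. The algorithm will not need to know $\ell$.

### C.1 The structure of the support

The block of $K$ between $S_1$ and $S_2$ has Hilbert–Schmidt norm at most 1 and top singular value $1-\ell$. Its other singular values are at most $\sqrt{2\ell}\le1/2$. Hence all eigenvalues of $G_S$ other than $\ell$ are at least $1/2$.

Write the bottom eigenfunction as $g=g_1+g_2$, where $g_l$ is supported on $S_l$ and $\|g_l\|_2=1$. Then $\|g_l\|_1\le1$, and

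$$Kg=-(1-\ell)g\ \text{ on }S,\qquad\|Kg\|_\infty\le1,\qquad\|g\|_\infty\le2. \tag{7}$$

The middle bound holds because each point interacts with only one of $g_1,g_2$.

Define the *typical* set $P=\{i\in S:|Kg(i)|\ge1-\eta\}$, and let $R=S\setminus P$. We have

$$\int_S(1-|Kg|^2)\,d\nu\le2-2(1-\ell)^2\le4\ell,$$

and the integrand is nonnegative. It follows that

$$\nu(R)\le4\ell/\eta. \tag{8}$$

By (7), we also have $\nu(S_l)\ge(1-\ell)^2$ for $l=1,2$.

The component of $h$ orthogonal to $g$ has squared norm at most $2\epsilon_1^2$. The component along $g$ thus has norm at least $\delta/5$. As $\|g\|_2=\sqrt2$, we get $|\langle h,g\rangle|\ge\delta/4$. Since $\langle Gh,g\rangle=\ell\langle h,g\rangle$ and $\|\vartheta\|_2\le c\ell$,

$$|\langle z,g\rangle|\ge\ell\delta/5,\qquad\|z\|_2\le\sqrt2\,\epsilon_1+c\le1. \tag{9}$$

### C.2 Finding a set with some typical atoms

By (7),

$$\langle z,g\rangle=\langle z,g_P\rangle-\frac{\langle z_R,Kg_P\rangle+\langle z_R,Kg_R\rangle}{1-\ell}.$$

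The last inner product is small, because (2), (8) and (9) give

$$|\langle z_R,Kg_R\rangle|\le\|z_R\|_1\|g_R\|_1\le2\nu(R)^{3/2}\le16(\ell/\eta)^{3/2}\le\ell\delta/100 .$$

Hence one of $|\langle z,g_P\rangle|$ and $|\langle z_R,Kg_P\rangle|$ is at least $\ell\delta/20$.

For $j\in[N]$, define $u_j=K\big(|z|\,\kappa(\cdot,j)\big)$, where the product is pointwise. Then $\|u_j\|_2\le1$. If the second quantity is the large one, Cauchy–Schwarz and $\|z_R\|_1\le1$ give

$$(\ell\delta/20)^2\le\int|z|\,|Kg_P|^2\,d\nu=\int g_P(j)\,\langle u_j,g_P\rangle\,d\nu(j).$$

Recall that $\|g_P\|_1\le2$. In either case, some $u\in\{z,u_1,\dots,u_N\}$ satisfies

$$\|u\|_2\le1,\qquad|\langle u,g_P\rangle|\ge q:=\tfrac12(\lambda\delta/20)^2 .$$

The set $J_0=\{|u|>q/4\}$ has volume at most $16/q^2$. Points outside it contribute at most $q/2$ to $\langle u,g_P\rangle$. Therefore

$$q/2\le\|g_{P\cap J_0}\|_2\le2\sqrt{\nu(P\cap J_0)}.$$

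Put $V_0=32/q^2$. For some side $l$, the set $J=J_0\cap I_l$ satisfies $\nu(J)\le V_0$ and $\nu(J\cap P)\ge1/V_0$. There are only $2(N+1)$ candidates for this set.

### C.3 Crossing to the other basis

**Claim** *Let $V\ge1$, and suppose that $J\subseteq I_1$ satisfies $\nu(J)\le V$ and $\nu(J\cap P)\ge1/V$. One can list $N^{O(\log2V)}$ subsets of $I_2$, one of which satisfies $\nu(J')\le8V$ and $\nu(S_2\setminus J')\le19\eta$. The same holds with the sides exchanged.*

*Proof* Apply Lemma 1 to $g$, with $L=4$, accuracy $\eta$ and $\beta=\eta/V$. Let $W=\{i\in J:|w(i)|\ge1-2\eta\}$. This set contains every non-exceptional point of $J\cap P$. Hence $\nu(W)\ge1/(2V)$, and exceptional points make up at most a $2\eta$ fraction of its volume. Define

$$\varphi=\frac{1}{\nu(W)}\,\frac{w}{|w|}\,1_W,\qquad\psi=K\varphi .$$

Then $\psi$ is supported on $I_2$, $\|\psi\|_\infty\le\|\varphi\|_1=1$, and $\|\psi\|_2^2\le\|\varphi\|_2^2\le2V$.

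The real part of $(w/|w|)\overline{Kg}$ is at least $1-3\eta$ at the non-exceptional points of $W$. By (7), it is at least $-1$ at the others. Thus

$$\operatorname{Re}\langle\psi,g_2\rangle=\operatorname{Re}\langle\varphi,Kg\rangle\ge1-7\eta .$$

It follows that $\|\psi_{S_2}\|_2\ge1-7\eta$, and so $\int_{S_2}(1-|\psi|^2)\,d\nu\le14\eta$. The set $J'=\{|\psi|\ge1/2\}$ has volume at most $8V$ by (2). The part of $S_2$ that it misses has volume at most $\frac43\cdot14\eta\le19\eta$. ∎

Apply the claim to the set from Sect. C.2, which we may assume lies in $I_1$. The resulting $J'$ has volume at most $8V_0$, and

$$\nu(J'\cap P)\ge(1-\ell)^2-19\eta-4\ell/\eta\ge1/2 .$$

We can therefore apply the claim again, now to $J'$, to get $J''\subseteq I_1$. The union $J'\cup J''$ has volume at most $72V_0=O(\lambda^{-4})$. The part of $S$ that it misses has volume at most $38\eta\le\delta/2$. The total number of candidates is $N^{O(\log(2/\lambda))}$. ∎

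## D Lower bounds: a proof of Theorem 3

All norms in this appendix are unweighted.

### D.1 Many decompositions

Let $n_1=4^d$, and index coordinates by $(u,v)\in\mathbb F_2^d\times\mathbb F_2^d$. The Walsh–Hadamard matrix $H$ has entries $\pm2^{-d}$. Put

$$U_0=\{u:u_1=\dots=u_t=0\},\qquad W=U_0\times\{0\}.$$

Let $\theta\in\mathbb F_2^{d\times d}$ vanish outside its first $t$ columns. Its graph $\Gamma_\theta=\{(u,\theta u)\}$ contains $W$, and $\Gamma_\theta^\perp=\{(\theta^\top v,v)\}$. Since $H1_{\Gamma_\theta^\perp}=1_{\Gamma_\theta}$,

$$1_W=a^\theta+Hb^\theta,\qquad a^\theta=-1_{\Gamma_\theta\setminus W},\qquad b^\theta=1_{\Gamma_\theta^\perp}. \tag{10}$$

The sparsities are $s=2^d-2^{d-t}$ and $k=2^d$, so $sk\mu^2=1-2^{-t}$. There are $2^{td}=n_1^{t/2}$ choices of $\theta$. This proves part (i).

### D.2 Encoding a satisfiability instance

ETH and the sparsification lemma (Impagliazzo et al. 2001) imply that 3-SAT has no $O(2^{c'M})$-time algorithm for some $c'>0$, where $M$ counts variables and clauses. A clause with literals $l_1,l_2,l_3$ can be written as $l_1+l_2+l_3=1+z'+z''$, with two new Boolean variables. Hence, for some $c_1>0$, no $O(2^{c_1m})$-time algorithm decides whether $O(m)$ linear equations with bounded integer coefficients have a solution in $\{0,1\}^m$.

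Given such a system and an integer $t$, put $d=\max(t,\lceil m/t\rceil)$. Pad its variables to an array $z_{ij}$, with $i\le t$ and $j\le d$. For $a\in\mathbb R^{n_1}$, write $b=H(1_W-a)$, and impose the following affine constraints on $a$:

- $\sum_v a(u,v)=-1$ for each $u\notin U_0$;
- $\sum_u b(u,v)=1$ for each $v$;
- the given equations, with $z_{ij}$ replaced by $-\sum_{v:\,v_j=1}a(e_i,v)$.

A Boolean solution $z$ defines a matrix $\theta$ by $(\theta e_i)_j=z_{ij}$, and then $a^\theta$ satisfies all the constraints.

Conversely, the first two families force $\|a\|_0\ge s$ and $\|b\|_0\ge k$. If $\|a\|_0+\|b\|_0\le s+k$, then for each $u\notin U_0$ the vector $a(u,\cdot)$ has exactly one nonzero entry, equal to $-1$. The third family then gives a Boolean solution.

If the constraints are inconsistent over $\mathbb Q$, we reject the system. Otherwise, write them as $F(a-a^0)=0$, where $a^0$ is rational and $F$ has $r\le n_1$ rows. Put $b^0=H(1_W-a^0)$.

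### D.3 Enforcing the constraints by a rotation

Let $n_2=16n_1^2$, and let $H_2$ be the Walsh–Hadamard matrix of that order. Let $\chi(u,v)=(-1)^{u\cdot v}$ on its coordinates. The Walsh transform of $\chi$ has constant modulus. Hence the three bases $I$, $H_2$ and $\operatorname{diag}(\chi)H_2$ have pairwise coherence $1/(4n_1)$. By Gershgorin's theorem, any $3n_1$ of their columns are linearly independent.

Let $C$ consist of $r$ columns of the third basis. For a small rational $\eta>0$, define

$$X=\eta\begin{pmatrix}0&-(CF)^\top\\ CF&0\end{pmatrix},\qquad\Phi=(I-X)^{-1}(I+X),\qquad\Psi=H\oplus H_2,$$

and put $y=\Phi(a^0,0)+\Psi(b^0,0)$.

Since $X$ is skew-symmetric, $\Phi$ is a rational orthogonal matrix, and $\|\Phi-I\|\le2\eta\|F\|$. We may therefore take $\mu\le2^{-d}+2\eta\|F\|$. As $(s+k)2^{-d}=2-2^{-t}$, an $\eta$ with polynomially many bits gives

$$(s+k)\mu\le2(1-2^{-t-2}).$$

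Write $a=(a_1,a_2)$ and $b=(b_1,b_2)$. Put $p=a-(a^0,0)$ and $q=\Psi(b-(b^0,0))$. The equation $\Phi a+\Psi b=y$ is equivalent to

$$p+q+X(p-q)=0. \tag{11}$$

Suppose that it holds with $\|a\|_0+\|b\|_0\le s+k$. Its second block reads

$$a_2+H_2b_2+\eta\,CF(p_1-q_1)=0 .$$

This involves at most $s+k+r\le3n_1$ columns of the three bases. Hence $a_2=b_2=0$ and $F(p_1-q_1)=0$. The first block now gives $p_1+q_1=0$. Together these say that

$$a_1+Hb_1=1_W,\qquad F(a_1-a^0)=0,$$

so the Boolean system has a solution by Sect. D.2. Conversely, if the system has a solution, then $a=(a^\theta,0)$ and $b=(b^\theta,0)$ satisfy (11) by (10).

The dimension is $n=n_1+n_2\le17\cdot16^d$, and the reduction takes time $n^{O(1)}$ with an absolute exponent.

For fixed small $\gamma$, take $t=\lfloor\log_2(1/\gamma)\rfloor-2$. An $O(n^{c_0\log(1/\gamma)})$-time algorithm would decide the Boolean system in time $2^{O(c_0+1/t)m}$ for large $m$. This contradicts ETH when $c_0$ and $\gamma_0$ are small enough.

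Finally, take $t=d=\lceil\sqrt m\rceil$. An $n^{o(\log n)}$-time algorithm would then decide the system in time $2^{o(m)}$. ∎
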